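# On Limits of Non-Coercive Variational Problems. A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

A theorem of Freddi and Ioffe associates a limit problem on measures with a subsequence of any sequence of problems "minimize $\int f_n(t,u)\,dt$ subject to $\int u\,dt=x$". It assumes only a common integrable majorant along one function and uniformly bounded affine minorants. It asserts convergence of the value functions, a liminf inequality and a weak limsup inequality. We show by a scalar example that the theorem is false as stated. Under the original assumptions we give a short proof of both inequalities and of the upper bound for the value functions. We then prove the full conclusion under one further assumption, that the limits of the value functions obey the principle of dynamic programming, and we show that this assumption is necessary. In the equi-coercive case it always holds along a subsequence.

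## 1 Introduction.

This note concerns sequences of problems

$$\text{minimize}\quad I_n(u)=\int_0^1 f_n(t,u(t))\,dt\quad\text{s.t.}\quad\int_0^1u(t)\,dt=x \tag{1}$$

and the description of their limits by functionals on $\mathbb R^N$-valued measures of the form

$$J(\nu)=\int_0^1\varphi\Big(t,\frac{d\nu}{d\mu}\Big)\,d\mu+\int_0^1h\Big(t,\frac{d\nu_s}{d|\nu_s|}\Big)\,d|\nu_s|, \tag{2}$$

where $\nu_s$ is the $\mu$-singular part of $\nu$.

For a single problem, the duality and existence theory goes back to Ioffe and Tihomirov [8]. Functionals (2) appear as conjugates in Rockafellar [10] (see also [9]) and as relaxations in Buttazzo [3]. Bouchitté [2] and Buttazzo and Freddi [4] obtained them as Γ-limits of equi-coercive sequences.

Freddi and Ioffe [6] considered sequences without coercivity; see also the survey [7]. Their Theorem 1 asserts that, along a subsequence, some $J$ satisfies the weak* liminf inequality and has two further properties. First, the value functions of (1) Γ-converge to the closure of the value function of $J$. Second, for every $\nu$ there are $u_n$ with $\limsup I_n(u_n)\le J(\nu)$ and $\int_\Delta u_n\,dt\to\nu(\Delta)$ for the intervals $\Delta$ of arbitrarily fine partitions.

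This statement cannot be proved as it stands, because these two properties may be incompatible.

**Example 1** Let $N=1$ and

$$f_n(t,u)=\begin{cases}e^{u/n},& t\le 1/2,\\ e^{-u/n},& t>1/2.\end{cases}$$

This is Example 1 of [6] with the oscillations removed. Since $f_n\ge0$ and $f_n(t,0)=1$, the assumptions of [6] hold. Let $V_n(\Delta,x)$ be the value of (1) posed on an open interval $\Delta$. Then

$$V_n(\Delta,x)=0\ \text{ if } \tfrac12\in\Delta,\qquad V_n(\Delta,x)=|\Delta|\,e^{\pm x/(n|\Delta|)}\ \text{ if }\tfrac12\notin\Delta .$$

For the first formula, take $u$ constant on each side of $1/2$, with integrals $-M$ on the left and $M+x$ on the right, and let $M\to\infty$. The second is Jensen's inequality.

Suppose $J$ has the second property along some subsequence. On each interval $\Delta\not\ni 1/2$ of one of the partitions, $\int_\Delta u_n\,dt$ is bounded, so $\liminf\int_\Delta f_n(t,u_n)\,dt\ge|\Delta|$. Summing and refining the partition, we get $J(\nu)\ge1$ for every $\nu$. Hence the closure of the value function of $J$ is at least $1$, whereas $V_n([0,1],\cdot)\equiv0$. So the first property fails.

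The error in [6] lies in its Proposition 2, according to which the limit of the conjugates $V_n^*(\Delta,p)$ is a measure in $\Delta$. The theorem of [5] quoted for it requires a fundamental estimate, which is not available here.

We prove the following, always under the assumptions of [6].

(i) Both inequalities for the functionals hold, and so does the upper bound for the value functions (Theorem 1).

(ii) The full conclusion of [6, Theorem 1] holds if and only if a subsequence satisfies the dynamic programming condition $(\mathbf A_3)$ below (Theorem 2). Our proof therefore covers every sequence for which that conclusion is true.

(iii) Theorem 2 of [6], which assumes coercivity, is true as stated (Theorem 3).

The simplification comes from taking weak* limits of the dual energies along countably many recovery sequences. This exhibits $J$ as a supremum of countably many measures, each affine in $\nu$, and both inequalities follow directly. We need neither $\overline\Gamma$-convergence, nor a normal version of $f_n$, nor a semicontinuity or duality theorem for (2), nor the long approximation lemma of [6, §6].

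Several ingredients are borrowed. From [6] come the passage to conjugates of value functions, the construction of $\mu$ as a series, the diagonal argument over partitions, and the idea of stratifying by the dimension of the dual domain. Weak limits of conjugate integrands are familiar from the coercive theory [2, 4]. Suprema of measures are a standard localization tool (see [1, 3]). Our treatment of exceptional intervals is a variant of the argument on rich families in [5].

## 2 Statements of the main results.

Let $f_n:[0,1]\times\mathbb R^N\to(-\infty,\infty]$ be such that $f_n(t,u(t))$ is measurable for every measurable $u$. We write $L_1^N$ for the integrable $\mathbb R^N$-valued functions on $[0,1]$ and $\mathcal M^N$ for the finite $\mathbb R^N$-valued Borel measures. A star denotes Fenchel conjugation in the vector variable. The assumptions of [6] are:

$(\mathbf A_1)$ *$f_n(t,u_0(t))\le\rho(t)$ a.e. for all $n$, with some $u_0\in L_1^N$ and $\rho\in L_1$;*

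$(\mathbf A_2)$ *$f_n(t,u)\ge q_n\cdot u-\rho_n(t)$ for a.e. $t$ and all $u$, with $(q_n)$ bounded in $\mathbb R^N$ and $(\rho_n)$ bounded in $L_1$.*

An *interval* is a nonempty set $\Delta(a,b)=(a,b)\cap[0,1]$. We write $\Delta'\ll\Delta$ if $\overline{\Delta'}\subset\Delta$. A property holds for *almost every interval* if it holds for $\Delta(a,b)$ outside a planar null set of pairs $(a,b)$. It then holds for $[0,1]$, and for $[0,\tau)$ and $(\tau,1]$ for almost every $\tau$. A family of intervals is *$\mu$-dense* if every interval $\Delta$ contains members whose length and $\mu$-measure are arbitrarily close to those of $\Delta$.

For $D\subset(0,1)$, a *$D$-interval* is an interval $\Delta(a,b)$ with $a,b\in D\cup\{-1,2\}$. When $D=\mathbb Q\cap(0,1)$ we call it *rational*. A *partition* is a finite set $\pi\subset(0,1)$. The $\pi$-intervals are said to *belong to* $\pi$. The components of $[0,1]\setminus\pi$ are its *minimal* intervals, and their greatest length is its *diameter*. A sequence of partitions is *decreasing* if $\pi_k\subset\pi_{k+1}$.

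A *triple* $(\mu,\varphi,P)$ consists of

- a probability measure $\mu$ on $[0,1]$;
- a normal convex integrand $\varphi$ on $[0,1]\times\mathbb R^N$;
- a lower semicontinuous multifunction $P$ from $[0,1]$ into $\mathbb R^N$ with nonempty closed convex values.

It defines $J$ by (2), with $h(t,x)=\sup_{p\in P(t)}p\cdot x$; undefined expressions are given the value $+\infty$. Let $J_E(\nu)$ be the same expression with the integrals taken over a Borel set $E$. Put

$$V_n(\Delta,x)=\inf\Big\{\int_\Delta f_n(t,u)\,dt:\int_\Delta u\,dt=x\Big\},\qquad V(\Delta,x)=\inf\{J_\Delta(\nu):\nu(\Delta)=x\}.$$

Theorem 1 of [6] claims that, under $(\mathbf A_1)$ and $(\mathbf A_2)$, some triple and some subsequence $(n_j)$ have the following properties.

**(a)** For all $\Delta$ in a $\mu$-dense family containing $[0,1]$,

$$V_{n_j}(\Delta,\cdot)\ \ \Gamma\text{-converge to}\ \ V^{**}(\Delta,\cdot). \tag{3}$$

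**(b)** If $u_j\in L_1^N$ converge weakly* to $\nu\in\mathcal M^N$, then $\liminf I_{n_j}(u_j)\ge J(\nu)$.

**(c)** For every $\nu\in\mathcal M^N$ there are $u_j\in L_1^N$ and a decreasing sequence of partitions, containing no atoms of $\mu$ or $\nu$ and with diameters tending to zero, such that (3) and

$$\limsup_{j\to\infty} I_{n_j}(u_j)\le J(\nu),\qquad \int_\Delta u_j\,dt\to\nu(\Delta) \tag{4}$$

hold for every $\Delta$ belonging to one of the partitions.

All of this is true except for the identification of the limit in (3).

**Theorem 1** *Under $(\mathbf A_1)$ and $(\mathbf A_2)$ there are a subsequence $(n_j)$ and a triple, with $h(t,\cdot)$ the recession function of $\varphi(t,\cdot)$ for every $t$, such that:*

*(a$_0$) $\Gamma\text{-}\limsup V_{n_j}(\Delta,\cdot)\le V^{**}(\Delta,\cdot)$ for every interval, and the Γ-limit exists for almost every interval;*

*(b) property (b) above holds;*

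*(c$_0$) for every $\nu\in\mathcal M^N$ and every decreasing sequence of partitions containing no atoms of $\mu$ or $\nu$, there are $u_j\in L_1^N$ satisfying (4) for every $\Delta$ belonging to one of the partitions.*

The missing hypothesis is the following.

$(\mathbf A_3)$ *There is a dense set $D\subset(0,1)$ such that $V_n(\Delta,\cdot)$ Γ-converge to some $W(\Delta,\cdot)$ for each $D$-interval $\Delta$, and*

$$W^*(\Delta(a,c),\cdot)=W^*(\Delta(a,b),\cdot)+W^*(\Delta(b,c),\cdot)\qquad\text{for } a<b<c \text{ in } D\cup\{-1,2\}.$$

**Remark 1** The equality says that $W(\Delta(a,c),\cdot)$ is the closure of the infimal convolution of $W(\Delta(a,b),\cdot)$ and $W(\Delta(b,c),\cdot)$. This is the principle of dynamic programming. It requires no coercivity: it holds for every constant sequence satisfying $(\mathbf A_1)$, $(\mathbf A_2)$, and for the oscillating Example 1 of [6], where $W\equiv0$.

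**Theorem 2** *Assume $(\mathbf A_1)$ and $(\mathbf A_2)$. If $(\mathbf A_3)$ holds, then the triple and subsequence constructed for Theorem 1 satisfy (a), (b) and (c), and (3) holds for almost every interval. Conversely, if any triple and subsequence satisfy (c), then that subsequence satisfies $(\mathbf A_3)$.*

**Theorem 3** *Assume $(\mathbf A_1)$, and suppose that $f_n(t,u)\ge q_0\cdot u+r|u|-\rho_n(t)$ for a.e. $t$ and all $u$, with $q_0\in\mathbb R^N$, $r>0$ and $(\rho_n)$ bounded in $L_1$. Then the triple and subsequence constructed for Theorem 1 satisfy (a), (b) and (c), and $J$ is the sequential weak\* Γ-limit of $I_{n_j}$. Whenever $V([0,1],x)<\infty$, this value is attained at a measure whose $\mu$-singular part consists of at most $N$ point masses.*

## 3 Preliminaries

1\. **Γ-convergence.** For functions $F_n$ on $\mathbb R^N$, the lower and upper Γ-limits at $x$ are the minima of $\liminf F_n(x_n)$ and $\limsup F_n(x_n)$ over all sequences $x_n\to x$. We use the following facts [5, Chapters 6, 8, 11]. Both limits are lower semicontinuous, and they do not change when each $F_n$ is replaced by its lower semicontinuous closure. The upper limit of convex functions is convex. Every sequence has a Γ-convergent subsequence.

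We also use Wijsman's theorem [11, Theorem 11.34]: *if $F_n$ and $F$ are proper, convex and lower semicontinuous, then $F_n$ Γ-converge to $F$ if and only if $F_n^*$ Γ-converge to $F^*$.*

2\. **Normalization.** Except in the converse part of Theorem 2, we shall assume that

$$f_n(t,0)\le0\quad\text{a.e.} \tag{5}$$

To arrange this, replace $f_n$ by $f_n(t,u_0(t)+u)-\rho(t)$, which preserves all the hypotheses. For the new integrands we shall construct a triple $(\mu,\tilde\varphi,P)$ such that $dt=\omega\,d\mu$ for some density $\omega$. Put

$$\varphi(t,x)=\tilde\varphi(t,x-\omega(t)u_0(t))+\omega(t)\rho(t).$$

Then $J_E(\nu)=\tilde J_E(\nu-u_0\,dt)+\int_E\rho\,dt$, and all the conclusions carry over to the original integrands.

3\. **Conjugates of $V_n$.** For a Borel set $E$ let

$$S_n(p,E)=\sup_{u\in L_1^N}\int_E\big(p\cdot u(t)-f_n(t,u(t))\big)\,dt. \tag{6}$$

This function is convex in $p$, and $S_n(\cdot,\Delta)=V_n^*(\Delta,\cdot)$.

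**Proposition 1** *Under $(\mathbf A_2)$ and (5), $S_n(p,\cdot)$ is a measure with values in $[0,\infty]$, and $V_n(\Delta,\cdot)$ is convex. The functions $V_n(\Delta,\cdot)$ Γ-converge if and only if the $S_n(\cdot,\Delta)$ do, and then the limits are proper and conjugate to each other.*

PROOF. We may replace $u$ by $0$ wherever the integrand in (6) is negative. By (5), the integrand may therefore be replaced by its positive part. Thus $S_n(p,\cdot)$ is a supremum of nonnegative measures, so it is monotone and countably subadditive. It is superadditive because functions on disjoint sets can be pasted together. Hence it is a measure.

Let $u,v$ have finite cost on $\Delta$ and let $0<\alpha<1$. By Lyapunov's theorem, the range of an atomless finite-dimensional vector measure is convex. So there is $E\subset\Delta$ over which the integral of $(u-v,\,f_n(t,u)-f_n(t,v))$ is $\alpha$ times its integral over $\Delta$. Using $u$ on $E$ and $v$ elsewhere proves that $V_n(\Delta,\cdot)$ is convex.

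Finally, with $K=\sup_n\|\rho_n\|_1$,

$$V_n(\Delta,0)\le0,\qquad V_n(\Delta,x)\ge q_n\cdot x-K,\qquad S_n\ge0,\qquad S_n(q_n,\Delta)\le K. \tag{7}$$

As $(q_n)$ has a cluster point, a Γ-limit of either sequence is proper. Wijsman's theorem, applied to the closures of $V_n(\Delta,\cdot)$, completes the proof. ∎

4\. **The conjugate of $V$.**

**Proposition 2** *Let $(\mu,\varphi,P)$ be any triple with $J\not\equiv+\infty$. Then $\varphi^*(\cdot,p)$ has a $\mu$-integrable minorant for each $p$. If $p\in P(t)$ for every $t\in\Delta$ that is not an atom of $\mu$, then*

$$V^*(\Delta,p)=\int_\Delta\varphi^*(t,p)\,d\mu .$$

*Otherwise $V^*(\Delta,p)=+\infty$.*

PROOF. If $J(\nu)<\infty$ and $u=d\nu/d\mu$, then $p\cdot u-\varphi(t,u)^+$ is such a minorant.

In $V^*(\Delta,p)=\sup_\nu\,(p\cdot\nu(\Delta)-J_\Delta(\nu))$ the absolutely continuous and singular parts of $\nu$ vary independently. The first contributes $\int_\Delta\varphi^*(t,p)\,d\mu$, by the interchange rule [11, Theorem 14.60]: for a normal integrand $F$,

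$$\inf_{u\in L_1^N(\mu)}\int F(t,u(t))\,d\mu=\int\inf_xF(t,x)\,d\mu$$

provided the left side is less than $+\infty$.

The singular part gives no mass to atoms of $\mu$, so it contributes $0$ under the stated condition. If instead $p\notin P(t)$ at some $t\in\Delta$ that is not an atom, choose $x$ with $p\cdot x>h(t,x)$. Large multiples of $x\delta_t$ then make the supremum infinite. ∎

**Remark 2** In Example 1, property (a) fails even by itself. If it held, $V^*([0,1],0)$ would be $0$. By Proposition 2, $m(\Delta)=V^*(\Delta,0)$ would then extend to a finite signed measure, absolutely continuous with respect to $\mu$. By $\mu$-density, $m(\Delta)$ would be $0$ for $1/2\in\Delta$ and $-|\Delta|$ otherwise. This gives $m(\{1/2\})=|\Delta|$ for every $\Delta\ni1/2$, which is absurd.

## 4 Constructions of $\mu$, $\varphi(t,x)$ and $P(t)$.

1\. **The subsequence.** Subsequences will not be relabelled. Pass to one along which, for every rational interval $R$, the functions $S_n(\cdot,R)$ Γ-converge to some $S(\cdot,R)$. By Proposition 1, $V_n(R,\cdot)$ then Γ-converge to $W(R,\cdot)=S(\cdot,R)^*$.

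For each $R$ choose a countable dense subset of the nonempty set $\{(p,S(p,R)):S(p,R)<\infty\}\subset\mathbb R^{N+1}$. This gives a countable list of pairs $(p_i,R_i)$, in which every rational interval occurs, such that $S(p_i,R_i)<\infty$ and

$$W(R,x)=\sup\{p_i\cdot x-S(p_i,R):\ R_i=R\}. \tag{8}$$

For each $i$ take $p_{in}\to p_i$ with $S_n(p_{in},R_i)\to S(p_i,R_i)$, and define nonnegative measures

$$\sigma_{in}(E)=S_n(p_{in},E\cap R_i).$$

Their total masses converge to a finite limit. Along a diagonal subsequence, $\sigma_{in}$ therefore converge weakly* on $[0,1]$, for every $i$, to a measure $\sigma_i\ge0$ with

$$\sigma_i([0,1])=S(p_i,R_i). \tag{9}$$

This is the subsequence of Theorem 1.

2\. **The triple.** Let $\mu$ be the probability measure proportional to

$$dt+\sum_i2^{-i}\frac{\sigma_i}{1+\sigma_i([0,1])},$$

and let $g_i$ be a finite nonnegative Borel density of $\sigma_i$ with respect to $\mu$. Define

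$$\varphi(t,x)=\sup\{p_i\cdot x-g_i(t):\ t\in R_i\},\qquad P(t)=\overline{\operatorname{conv}}\,\{p_i:\ t\in R_i\}. \tag{10}$$

The index set is never empty, because $[0,1]$ is rational. The function $\varphi$ is Borel, it is convex and lower semicontinuous in $x$, and $\varphi(t,0)\le0$. So it is a proper normal convex integrand. Its recession function is $\sup\{p_i\cdot x:t\in R_i\}=h(t,x)$.

A finite convex combination of points $p_i$ with $t\in R_i$ lies in $P(t')$ for all $t'$ near $t$, since the $R_i$ are relatively open. Hence $P$ is lower semicontinuous.

3\. **$J$ as a supremum of measures.**

**Proposition 3** *For $\nu\in\mathcal M^N$, the set function $\lambda(E)=J_E(\nu)$ is countably additive with values in $(-\infty,\infty]$, and*

$$\lambda(E)\ge p_i\cdot\nu(E)-\sigma_i(E)\qquad\text{for all } i \text{ and all Borel } E\subset R_i. \tag{11}$$

*Every finite signed measure $\lambda$ satisfying (11) has $\lambda([0,1])\ge J(\nu)$.*

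PROOF. Put $\kappa=\mu+|\nu_s|$, and let $\ell_i$ be the $\kappa$-density of $p_i\cdot\nu-\sigma_i$. It equals $p_i\cdot d\nu/d\mu-g_i$ $\mu$-a.e. and $p_i\cdot d\nu_s/d|\nu_s|$ $|\nu_s|$-a.e. By (10),

$$J_E(\nu)=\int_E\sup\{\ell_i(t):t\in R_i\}\,d\kappa .$$

Any $\ell_i$ with $R_i=[0,1]$ is an integrable minorant of this integrand, and the first assertion follows.

For the second, write $\lambda=\ell\kappa+\lambda'$ with $\lambda'\perp\kappa$. By (11), $\lambda'\ge0$, and $\ell\ge\ell_i$ $\kappa$-a.e. on $R_i$ for every $i$. Take the supremum over $i$ and integrate. ∎

## 5 Proofs of the theorems.

For an arbitrary interval $\Delta$, let $W(\Delta,\cdot)$ and $S(\cdot,\Delta)$ denote the upper Γ-limits of $V_n(\Delta,\cdot)$ and $S_n(\cdot,\Delta)$ along our subsequence. This agrees with the earlier notation.

1\. **Proof of Part (a$_0$) of Theorem 1.** By (8), (9) and (11), $W(R,\nu(R))\le J_R(\nu)$ for every rational $R$ and every $\nu$.

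Given $\Delta$, take rational intervals $R^k$ increasing to $\Delta$. Extension by zero and (5) give $V_n(\Delta,\cdot)\le V_n(R^k,\cdot)$. By lower semicontinuity of $W(\Delta,\cdot)$,

$$W(\Delta,\nu(\Delta))\le\liminf_kW(R^k,\nu(R^k))\le\lim_kJ_{R^k}(\nu)=J_\Delta(\nu). \tag{12}$$

Thus $W(\Delta,\cdot)\le V(\Delta,\cdot)$. The left side is convex, lower semicontinuous and, by (7), proper. Hence $W(\Delta,\cdot)\le V^{**}(\Delta,\cdot)$.

To prove that the Γ-limit exists for almost every interval, put

$$S_-(p,\Delta)=\sup_{\Delta'\ll\Delta}S(p,\Delta').$$

A rational interval can be inserted between $\Delta'$ and $\Delta$, so $S_-(\cdot,\Delta)\le\Gamma\text{-}\liminf S_n(\cdot,\Delta)\le S(\cdot,\Delta)$. By Proposition 1 it suffices to show that

$$S_-(\cdot,\Delta)=S(\cdot,\Delta)\quad\text{for almost every interval }\Delta. \tag{13}$$

Call an open ball in $\mathbb R^N$ rational if its centre and radius are rational. For such a ball $B$ let

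$$F(a,b)=\inf_{p\in B}S(p,\Delta(a,b)),\qquad F^\pm(a,b)=\lim_{\varepsilon\downarrow0}F(a\mp\varepsilon,b\pm\varepsilon).$$

Since $F$ increases with the interval, $F^-\le F\le F^+$, with $F^-$ lower and $F^+$ upper semicontinuous. The Borel set $\{F^-<F^+\}$ meets each line $a+b=\mathrm{const}$ in a countable set, because $F$ is monotone on that line. By Fubini's theorem it is null.

Outside the union of these null sets over all $B$, we have $\inf_BS(\cdot,\Delta)=F^-(a,b)\le S_-(p,\Delta)$ whenever $p\in B$. Shrinking $B$ to $p$ and using lower semicontinuity gives (13).

2\. **Proof of Part (b) of Theorem 1.** Let $u_n\to\nu$ weakly*, so that $(u_n)$ is bounded in $L_1^N$. We may suppose that $\liminf I_n(u_n)<\infty$, and pass to a subsequence along which it is a limit. By $(\mathbf A_2)$, the measures $\lambda_n=f_n(t,u_n)\,dt$ have bounded negative parts, hence bounded variations for large $n$. We may therefore assume that $\lambda_n\to\lambda$ weakly*. By (6),

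$$\lambda_n\ge p_{in}\cdot u_n\,dt-\sigma_{in}\quad\text{on }R_i.$$

Integrate against nonnegative continuous functions with compact support in $R_i$, and let $n\to\infty$. This shows that $\lambda$ satisfies (11). By Proposition 3, $J(\nu)\le\lambda([0,1])=\lim I_n(u_n)$.

The same argument applies along any further subsequence.

3\. **Proof of Part (c$_0$) of Theorem 1.** Let $(\pi_k)$ be the partitions, and fix $k$. By (12), on each minimal interval $\Delta$ of $\pi_k$ there are functions $u_{kn}$ with

$$\int_\Delta u_{kn}\,dt\to\nu(\Delta),\qquad\limsup_{n}\int_\Delta f_n(t,u_{kn})\,dt\le J_\Delta(\nu).$$

Paste them together. Since $\pi_k$ is null for $\mu+|\nu|$, the numbers $J_\Delta(\nu)$ add up to $J(\nu)$. So there are $n(1)<n(2)<\dots$ such that, for $n\ge n(k)$,

$$I_n(u_{kn})\le J(\nu)+\frac1k,\qquad\sum_{\Delta}\Big|\int_\Delta u_{kn}\,dt-\nu(\Delta)\Big|\le\frac1k,$$

where the sum is over the minimal intervals of $\pi_k$.

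Set $u_n=u_{kn}$ for $n(k)\le n<n(k+1)$. For every $k\ge l$, an interval belonging to $\pi_l$ is a union of minimal intervals and points of $\pi_k$. Hence (4) holds, and Theorem 1 is proved. ∎

4\. **Proof of Theorem 2: sufficiency.** Condition $(\mathbf A_3)$ passes to subsequences. It is used only in the following lemma, which is proved in the next section.

**Lemma 1** *If the subsequence of Section 4 satisfies $(\mathbf A_3)$, then $S_-(p,\Delta)\le V^*(\Delta,p)$ for all $p$ and $\Delta$.*

For an interval satisfying (13), $V_n(\Delta,\cdot)$ Γ-converge to $S_-(\cdot,\Delta)^*$. This function is at least $V^{**}(\Delta,\cdot)$ by the lemma, and at most $V^{**}(\Delta,\cdot)$ by (a$_0$). Thus (3) holds for almost every interval.

Given $\nu$, choose $\tau_1,\tau_2,\dots$ independently and uniformly in $(0,1)$. With probability one, the set $T=\{\tau_1,\tau_2,\dots\}$ is dense, it contains no atom of $\mu$ or $\nu$, and every $T$-interval satisfies (3). Fix such a $T$. Every interval is an increasing union of $T$-intervals, so these form a $\mu$-dense family. This gives (a). Applying (c$_0$) to $\pi_k=\{\tau_1,\dots,\tau_k\}$ gives (c).

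5\. **Proof of Theorem 2: necessity.** Let an arbitrary triple and subsequence satisfy (c). By $(\mathbf A_1)$ and (3) for $[0,1]$, we have $J\not\equiv+\infty$, so Proposition 2 applies.

Consider the sets $\{t\in R:P(t)\cap B=\emptyset\}$, with $R$ a rational interval and $B$ a rational ball. Let $Z$ be the union of those that are at most countable. Then $Z$ is at most countable. Apply (c) to a measure $\nu$ having an atom at every point of $Z$, and let $D$ be the union of the resulting partitions. The set $D$ is dense, it avoids $Z$ and the atoms of $\mu$, and (3) holds for all $D$-intervals.

As $V^{***}=V^*$, it remains to check that

$$V^*(\Delta(a,c),p)=V^*(\Delta(a,b),p)+V^*(\Delta(b,c),p)$$

for $a<b<c$ in $D\cup\{-1,2\}$. If a term on the right is infinite, so is the left side, by Proposition 2. Otherwise $p\in P(t)$ for all but countably many $t\in\Delta(a,c)$. Then $p\in P(b)$, because a rational ball containing $p$ and missing $P(b)$ would put $b$ in $Z$. Since $\mu(\{b\})=0$, Proposition 2 gives the equality. ∎

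6\. **Proof of Theorem 3.** We verify $(\mathbf A_3)$ for the subsequence of Section 4, with $D=\mathbb Q\cap(0,1)$. Let a rational point split a rational interval $R$ into $R'$ and $R''$. Additivity of $S_n$ gives $S(p,R)\ge S(p,R')+S(p,R'')$.

For the reverse inequality, note that $S_n(q,[0,1])\le K$ when $|q-q_0|\le r$. Take $p_n'\to p$ with $S_n(p_n',R')\to S(p,R')$. For $0<\varepsilon<1$, the point $p^\varepsilon=(1-\varepsilon)p+\varepsilon q_0$ equals $(1-\varepsilon)p_n'+\varepsilon q_n'$ with $q_n'\to q_0$. By convexity,

$$\limsup_nS_n(p^\varepsilon,R')\le S(p,R')+\varepsilon K .$$

The same holds for $R''$. Hence $S(p^\varepsilon,R)\le S(p,R')+S(p,R'')+2\varepsilon K$, and we let $\varepsilon\to0$. Properties (a), (b) and (c) now follow from item 4.

If $J(\nu)<\infty$, coercivity bounds the sequence from (c) in $L_1^N$. It then converges weakly* to $\nu$, since continuous functions are uniform limits of step functions on the partitions. If $J(\nu)=\infty$, any weak* approximation of $\nu$ is a recovery sequence. Together with (b), this shows that $J$ is the Γ-limit.

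Let $V([0,1],x)<\infty$. By (a) there are $u_n$ with $\int_0^1u_n\,dt\to x$ and $\limsup I_n(u_n)\le V([0,1],x)$. They are bounded in $L_1^N$, and by (b) any weak* cluster point $\nu$ is a minimizer.

Put $v=d\nu_s/d|\nu_s|$. In finite dimensions, the integral of a function lies in the convex cone generated by its values on any set of full measure. Apply this to $(v(t),h(t,v(t)))$ and the measure $|\nu_s|$. It follows that $\nu_s$ can be replaced, without changing the constraint or the cost, by a finite sum $\sum_k\xi_k\delta_{t_k}$ at distinct points that are not atoms of $\mu$.

Take a minimizer of this form with the fewest terms. If there are more than $N$, there is a nontrivial relation $\sum\beta_k\xi_k=0$. Replacing $\xi_k$ by $(1+s\beta_k)\xi_k$ preserves the constraint. While all the factors are nonnegative, the cost is affine in $s$, hence constant by minimality. Moving $s$ until a factor vanishes removes a term, which is a contradiction. ∎

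## 6 Proof of Lemma 1.

1\. *For each $p$ there is a Borel measure $m_p$ with values in $[0,\infty]$ such that $m_p(\Delta)=S_-(p,\Delta)$ for all intervals.*

By $(\mathbf A_3)$ and Proposition 1, $S(p,\cdot)$ is additive on $D$-intervals. Since $D$ is dense, these intervals suffice in the definition of $S_-$. Let $O$ be the union of the $D$-intervals on which $S(p,\cdot)$ is finite. By compactness, a $D$-interval with closure in $O$ can be cut at points of $D$ into finitely many pieces of finite value. So its own value is finite.

On a component $G$ of $O$ we can therefore write $S(p,\Delta(a,b))=H(b)-H(a)$ for all $D$-intervals $\Delta(a,b)\ll G$, with $H$ finite and nondecreasing. Extend $H$ monotonically, keeping it constant to the left of $0$ if $0\in G$ and to the right of $1$ if $1\in G$. Let $m_p$ on $G$ be its Lebesgue–Stieltjes measure. Then $m_p(\Delta)=S_-(p,\Delta)$ for $\Delta\subset G$.

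Give infinite mass to each point outside $O$. If $\Delta$ contains such a point, then $S_-(p,\Delta)=\infty$ as well. This proves the claim.

For each interval, $p\mapsto m_p(\Delta)$ is convex and lower semicontinuous, being a supremum of such functions. Also, if $\sigma\ge0$ is a finite measure, then by outer regularity of $\sigma$ an inequality $m_p\le\sigma$ on an open set need only be checked on its subintervals.

2\. Let $p=\sum_{i\in A}\alpha_ip_i$ be a finite convex combination, and let $\Delta'\ll\Delta\subset\bigcap_{i\in A}R_i$. Convexity and weak* convergence give

$$S(p,\Delta')\le\limsup_nS_n\Big(\sum\alpha_ip_{in},\Delta'\Big)\le\sum\alpha_i\limsup_n\sigma_{in}(\overline{\Delta'})\le\sum\alpha_i\sigma_i(\Delta).$$

Therefore

$$m_p\le\Big(\sum_{i\in A}\alpha_ig_i\Big)\mu\quad\text{on }\bigcap_{i\in A}R_i. \tag{14}$$

Let $\psi(t,p)$ be the infimum of $\sum_{i\in A}\alpha_ig_i(t)$ over all such representations of $p$ with $t\in\bigcap_{i\in A}R_i$, where $\inf\emptyset=\infty$. For fixed $p$, countably many representations suffice: for each finite $A$, take a countable dense set of admissible coefficient vectors. In particular $\psi(\cdot,p)$ is Borel.

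If $\psi(\cdot,p)$ is finite on a Borel set $E$, split $E$ into countably many Borel pieces, on each of which one representation is optimal to within a given $\delta>0$. Applying (14) on each piece and letting $\delta\to0$ yields

$$m_p(E)\le\int_E\psi(t,p)\,d\mu\qquad\text{if }\psi(\cdot,p)<\infty\text{ everywhere on }E. \tag{15}$$

The function $\psi(t,\cdot)$ is convex and nonnegative. By (10), its conjugate is $\varphi(t,\cdot)$ and the closure of its domain is $P(t)$. Hence $\varphi^*(t,\cdot)$ is the closure of $\psi(t,\cdot)$. In particular, $0\le\varphi^*\le\psi$, the function $\varphi^*(t,\cdot)$ is infinite outside $P(t)$, and

$$\psi(t,\cdot)=\varphi^*(t,\cdot)<\infty\quad\text{on the relative interior }\operatorname{ri}P(t). \tag{16}$$

3\. Fix $p$ and $\Delta$ with $V^*(\Delta,p)<\infty$, and put $\theta(t)=\varphi^*(t,p)$. Since $J(0)\le0$, Proposition 2 applies and gives $V^*(\Delta,p)=\int_\Delta\theta\,d\mu$. It also gives $p\in P(t)$ at every $t\in\Delta$ that is not an atom of $\mu$. At atoms in $\Delta$ we have $\theta(t)<\infty$, so $p\in P(t)$ there too.

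Let $O_d=\{t\in\Delta:\dim P(t)\ge d\}$. This set is the union of the countably many intervals

$$U=\Delta\cap R_{i_0}\cap\dots\cap R_{i_d},\qquad p_{i_0},\dots,p_{i_d}\ \text{affinely independent},$$

so it is relatively open. We prove by descending induction on $d$ that $m_p\le\theta\mu$ on $O_d$. For $d=N+1$ the set is empty.

Assume the claim for $d+1$. It suffices to prove it on one such interval $U$. Let $q$ be the mean of $p_{i_0},\dots,p_{i_d}$ and $g$ the mean of $g_{i_0},\dots,g_{i_d}$. For $0<\varepsilon<1$ put

$$p^\varepsilon=(1-\varepsilon)p+\varepsilon q,\qquad\theta^\varepsilon=(1-\varepsilon)\theta+\varepsilon g .$$

On the open set $U\cap O_{d+1}$ we have $m_p\le\theta\mu$ by induction and $m_q\le g\mu$ by (14). Convexity gives $m_{p^\varepsilon}\le\theta^\varepsilon\mu$ there.

For $t\in U\setminus O_{d+1}$, the set $P(t)$ has dimension $d$ and contains a $d$-simplex with barycentre $q$. Thus $q\in\operatorname{ri}P(t)$, and hence $p^\varepsilon\in\operatorname{ri}P(t)$. By (16), $\psi(t,p^\varepsilon)$ is finite and equals $\varphi^*(t,p^\varepsilon)$. This is at most $\theta^\varepsilon(t)$, by convexity and the bound $\varphi^*(t,q)\le g(t)$. By (15), $m_{p^\varepsilon}\le\theta^\varepsilon\mu$ on $U\setminus O_{d+1}$ as well.

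For every interval $\Delta'\subset U$, lower semicontinuity now gives

$$m_p(\Delta')\le\liminf_{\varepsilon\to0}m_{p^\varepsilon}(\Delta')\le\int_{\Delta'}\theta\,d\mu .$$

This completes the induction. Since $O_0=\Delta$, we obtain $S_-(p,\Delta)=m_p(\Delta)\le\int_\Delta\theta\,d\mu=V^*(\Delta,p)$. ∎

## References

[1] L. Ambrosio, N. Fusco and D. Pallara, *Functions of bounded variation and free discontinuity problems*, Oxford University Press, Oxford, 2000.

[2] G. Bouchitté, *Représentation intégrale de fonctionnelles convexes sur un espace de mesures. II. Cas de l'épi-convergence*, Ann. Univ. Ferrara Sez. VII (N.S.) **33** (1987), 113–156.

[3] G. Buttazzo, *Semicontinuity, relaxation and integral representation in the calculus of variations*, Pitman Res. Notes Math. Ser., vol. 207, Longman, Harlow, 1989.

[4] G. Buttazzo and L. Freddi, *Functionals defined on measures and applications to non equi-uniformly elliptic problems*, Ann. Mat. Pura Appl. (4) **159** (1991), 133–149.

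[5] G. Dal Maso, *An introduction to Γ-convergence*, Birkhäuser, Boston, 1993.

[6] L. Freddi and A.D. Ioffe, *On limits of variational problems. The case of a non-coercive functional*, J. Convex Anal. **9** (2002), 439–462.

[7] A.D. Ioffe, *Convergence and extensions of variational problems with non-coercive functionals*, Control Cybernet. **31** (2002), no. 3.

[8] A.D. Ioffe and V.M. Tihomirov, *Theory of extremal problems*, North-Holland, Amsterdam, 1979.

[9] A.-P. Perkkiö, *Conjugates of integral functionals on continuous functions*, arXiv:1701.03745.

[10] R.T. Rockafellar, *Integrals which are convex functionals, II*, Pacific J. Math. **39** (1971), 439–469.

[11] R.T. Rockafellar and R.J-B. Wets, *Variational analysis*, Springer, Berlin, 1998.
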